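# A proof of a prior-independent critical number ratio in the empirical Bayes method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the marginal likelihood of the noise variance in linear models with $N$ data, $M$ model parameters, Gaussian noise and an arbitrary prior. First, we prove that the ratio $M/N=1/2$ is critical. Below it, the true variance is the only stationary point of the cross entropy in a neighborhood that does not depend on the prior. Above it, correctly specified mixtures of Gaussian priors produce any prescribed number of spurious local optima arbitrarily near the truth. Second, we prove global uniqueness of the stationary point for every prior when $M/N\le 4/9$. Third, we obtain nonasymptotic counterparts for a single data set, which allow unknown prior hyperparameters. For finite Gaussian mixtures they show that the global threshold is also exactly $1/2$. The global maximizer remains root-$N$ consistent, uniformly over priors, at every ratio below one. The local result extends to Gibbsian likelihoods with several hyperparameters.

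*MSC:* 62C12, 62F12. *Keywords:* empirical Bayes method, marginal likelihood, EM algorithm, first-order phase transition.

## 1. Introduction

The noise level of an inverse problem is seldom known in advance. The empirical Bayes method estimates it by integrating out the model parameters and maximizing the resulting marginal likelihood [1]. For a non-Gaussian prior, this maximum marginal likelihood estimate (MMLE) is usually sought by a local method such as the EM algorithm [4]. The success of the method then depends on all the stationary points of the marginal likelihood.

Sato and Fukahata [10] examined this landscape when the number $M$ of model parameters is proportional to the number $N$ of data. For the Gaussian model with two variance scales they obtained uniqueness of the stationary point. For other priors they introduced a *critical number ratio*
$$
c_*=\min_\beta\frac{N^{-1}\operatorname{Var}[U;\beta]}{M^{-1}\operatorname{Var}[U\mid \mathbf d;\beta]},
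$$
where $U$ is the data misfit and $\beta$ is the noise precision. If $M/N<c_*$, the log marginal likelihood is concave in $\beta$, and consistency follows [10, Lemma 4.4 and Theorem 4.5]. This ratio depends on the prior and the data. It is useful only if the posterior variance of $U$ is of order $M$ at every $\beta$, and a first-order phase transition destroys that property. We will see that $c_*\to0$ already for a mixture prior with two components. We therefore ask whether there is a critical ratio valid for *all* priors, once concavity is replaced by the absence of spurious stationary points.

The existing theory of EM does not settle this. Its linearized rate at the truth is the fraction of missing information [4], which is at most $M/N$ here and suggests the answer $1$. However, linearization and the local theory of [2] apply on a neighborhood that depends on the smoothness of the particular model. The stabilizing effect of complete observations has been studied by continuation of fixed points [3] and through contraction rates for mixture models [11]. Empirical Bayes landscapes have been analyzed for i.i.d. designs with i.i.d. priors [5], and bad local maxima are known for population likelihoods of Gaussian mixtures [8]. We know of no earlier threshold that is uniform over priors.

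In this study we show that the critical ratio is $1/2$. It is sharp for the existence of a prior-independent neighborhood of the truth free of spurious stationary points (Theorems 3.1 and 3.2). It is also sharp for the global landscape when the prior is a finite mixture of Gaussians (Theorem 3.6). For completely arbitrary priors we prove global uniqueness up to $4/9$ (Theorem 3.4). Whether this last constant can be raised to $1/2$ remains open.

## 2. Problem setting and preliminary

This section fixes the model and collects the relations used in the proofs.

### 2.1. Model family

Let $1\le M<N$ and $\mathbf H\in\mathbb R^{N\times M}$. We fit the model
$$
\mathbf d\mid\mathbf a;t\sim\mathcal N(\mathbf{Ha},t\mathbf I),\qquad \mathbf a\sim\mu, \tag{1}
$$
where $t=\sigma^2>0$ is the hyperparameter and $\mu$ is any probability measure. No density, moment or independence assumption is made on $\mu$. A known noise correlation can be removed by whitening.

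We choose units so that the true variance is $1$. The true model parameters are drawn from a prior $\nu$ such that, as measures,
$$
\mu\ge e^{-L}\nu,\qquad L\ge0. \tag{2}
$$
*Correct specification* means $\mu=\nu$ and $L=0$. Positive $L$ will accommodate unknown prior hyperparameters. Averages under the true law are written $\langle\cdot\rangle$.

Rotate the data so that the range of $\mathbf H$ lies in the first $M$ coordinates. Then $\mathbf d=(Y,R)$ with $Y=X+W\in\mathbb R^M$. Here $X$ represents $\mathbf{Ha}$, while $W$ and $R\in\mathbb R^{N-M}$ are standard normal, and the three are independent. We keep the symbols $\mu,\nu$ for the laws of $X$, which still satisfy (2). Let $\gamma_t$ be the density of $\mathcal N(0,t\mathbf I)$ in the relevant dimension, and put $\mu_t=\mu*\gamma_t$ and $\nu_t=\nu*\gamma_t$. The marginal likelihood is
$$
P(\mathbf d;t)=\mu_t(Y)\,\gamma_t(R). \tag{3}
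$$

### 2.2. Properties of the marginal likelihood in the noise-variance inference

The Kullback–Leibler divergence between scalar centred normal laws is
$$
k(x,t)=\mathrm{KL}\big(\mathcal N(0,x)\,\|\,\mathcal N(0,t)\big)=\frac12\Big(\frac xt-1-\ln\frac xt\Big).
$$
Since $\partial_x^2k=1/(2x^2)$, for $x\ne t$ we have
$$
\frac{(x-t)^2}{4\max(x,t)^2}<k(x,t)<\frac{(x-t)^2}{4\min(x,t)^2}. \tag{4}
$$

Define the posterior mean squared residual and the EM update by
$$
\hat D(t)=\frac{\int|Y-x|^2\gamma_t(Y-x)\,\mu(dx)}{M\mu_t(Y)},\qquad
\hat\Phi(t)=\frac{|R|^2+M\hat D(t)}{N}.
$$
Differentiation gives
$$
\partial_t\ln P(\mathbf d;t)=\frac{N}{2t^2}\big(\hat\Phi(t)-t\big). \tag{5}
$$
The function $\hat D$ is almost surely positive. It is nondecreasing, because its derivative is the posterior variance of $|Y-X|^2$ divided by $2Mt^2$.

For $\kappa>0$, the ratio $\mu_\kappa(Y)/\mu_t(Y)$ is the posterior mean of $\gamma_\kappa(Y-X)/\gamma_t(Y-X)$. Jensen's inequality therefore yields
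$$
\frac1M\ln\frac{\mu_\kappa(Y)}{\mu_t(Y)}\ \ge\ k(\kappa,t)+\frac{(\hat D(t)-\kappa)(\kappa-t)}{2\kappa t}. \tag{6}
$$
This is the usual EM minorization [4]; see [9] for its formulation through divergences. With $t$ fixed, we say that a number $y$ *reaches* $\kappa$ if $(y-\kappa)(\kappa-t)\ge0$. If $\hat D(t)$ reaches $\kappa$, the left side of (6) is at least $k(\kappa,t)$. We will bound that side from above without reference to the prior.

For the rest of this section, and in §§3.1–3.2 except for Lemma 3.3, assume correct specification. Data processing gives $\mathrm{KL}(\mu_1\|\mu_t)\le Mk(1,t)$. Hence the left side of (6) is integrable, and
$$
\Big\langle\ln\frac{\mu_\kappa(Y)}{\mu_t(Y)}\Big\rangle=\mathrm{KL}(\mu_1\|\mu_t)-\mathrm{KL}(\mu_1\|\mu_\kappa)\le Mk(1,t). \tag{7}
$$
Taking $\kappa=2t$ in (6) shows that $D(t)=\langle\hat D(t)\rangle$ is finite. The tower property gives $D(1)=1$.

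We normalize the cross entropy as
$$
G(t)=\langle\ln P(\mathbf d;1)-\ln P(\mathbf d;t)\rangle .
$$
Monotonicity and integrability of $\hat D$ justify differentiation under the average, so
$$
G'(t)=\frac N{2t^2}\big(t-\Phi(t)\big),\qquad \Phi(t)=1+\frac MN\big(D(t)-1\big). \tag{8}
$$
Thus $G'(t)$ has the sign of $t-1$ whenever $(\Phi(t)-1)/(t-1)<1$.

## 3. The critical number ratio in general linear models

### 3.1. Local analysis

Averaging (6) and using (7), we see that $D(t)$ cannot reach any $\kappa$ with $k(\kappa,t)>k(1,t)$.

For $1/2<t<1$, take $\kappa=2t-1$. By (4),
$$
k(2t-1,t)>\frac{(1-t)^2}{4t^2}>k(1,t),
$$
so $D(t)>2t-1$. The same bound holds for $t\le1/2$, because $D(t)>0$.

For $t>1$, take $\kappa=t^2$. Then
$$
k(t^2,t)-k(1,t)=\tfrac12\big(t-t^{-1}-2\ln t\big)>0, \tag{9}
$$
so $D(t)<t^2$. Substituting these bounds into (8) proves the following theorem.

**Theorem 3.1 (Isolation of the true hyperparameter below one half).** *For every design and every correctly specified prior,*
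$$
\frac{\Phi(t)-1}{t-1}<
\begin{cases}2M/N,&0<t<1,\\ (1+t)M/N,&t>1.\end{cases} \tag{10}
$$
*If $M\le N/2$, then $t=1$ is the only stationary point of $G$ in $\big(0,(N-M)/M\big]$.*

For $M/N\le\alpha<1/2$, this interval contains a fixed neighborhood of the truth. No such neighborhood exists above one half. The reason is that a prior component of negligible weight can take over the posterior when $t$ is slightly wrong.

**Theorem 3.2 (Spurious local optima above one half).** *Let $M/N\to\alpha\in(1/2,1)$, and let $\mathbf H$ have rank $M$. Fix $n\ge1$ and $\varepsilon_0\in(0,1)$. There are priors, each a mixture of $2n+1$ centred Gaussians, and $2n$ disjoint compact intervals in $(1-\varepsilon_0,1+\varepsilon_0)\setminus\{1\}$, with the following properties under correct specification.*

1. *The intervals do not depend on $N$, and $n$ of them lie on each side of $1$.*
2. *For all large $N$, $G$ has a local minimum inside each interval.*
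3. *With probability tending to one, $P(\mathbf d;t)$ has a local maximum inside each interval.*

*Proof of Theorem 3.2.* Since $\alpha>1/2$, we can choose
$$
\frac{1-\alpha}\alpha<\theta<1,\qquad 0<\rho<\frac{1-\theta}{1+\theta}.
$$
Put $z_0=0$, and let $z_1,\dots,z_{2n}$ enumerate $\pm1,\pm\rho,\dots,\pm\rho^{n-1}$. For small $\varepsilon>0$ define
$$
v_j=\varepsilon\Big(2-\frac{z_j}\alpha\Big)>0,\qquad b_j=\Big(\theta-\frac{1-\alpha}\alpha\Big)z_j^2 .
$$
Set $\pi_j=\exp(-N\varepsilon^2b_j/4)$ for $j\ge1$, and $\pi_0=1-\sum_{j\ge1}\pi_j$. We have $\pi_0\to1$, because $b_j>0$ for $j\ge1$. Take the mixture of $g$-priors
$$
\mathbf a\sim\sum_{j=0}^{2n}\pi_j\,\mathcal N\big(0,v_j(\mathbf H^{\rm T}\mathbf H)^{-1}\big),
\qquad\text{so that}\qquad \mu_t=\sum_j\pi_j\gamma_{t+v_j}.
$$

The data come from component $0$ with probability tending to one. Hence $|Y|^2/M\to1+v_0$ and $|R|^2/(N-M)\to1$ in probability. For each fixed $t$, it follows that
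$$
-N^{-1}\ln P(\mathbf d;t)\to\text{const}+\min_jg_j(t) \tag{11}
$$
in probability, where the constant does not depend on $t$ and
$$
g_j(t)=(1-\alpha)k(1,t)+\alpha k(1+v_0,t+v_j)+\varepsilon^2b_j/4 .
$$
The left side of (11) is at most a constant times $1+|\mathbf d|^2/N$ in absolute value. This is bounded in $L^2$, so (11) also holds in mean.

As $\varepsilon\to0$, (4) gives
$$
4\varepsilon^{-2}g_j(1+\varepsilon z)\to(1-\alpha)z^2+\alpha\Big(z-\frac{z_j}\alpha\Big)^2+b_j=(z-z_j)^2+\theta z_j^2=:f_j(z).
$$
Let $j\ge1$, $i\ne j$ and $y=z_i/z_j$. Then
$$
f_i(z_j)-f_j(z_j)=z_j^2(1-y)\big[1-\theta-(1+\theta)y\big]>0,
$$
because either $y>1$ or $y\le\rho$. For small $w>0$, the intervals $[z_j-w,z_j+w]$, $j\ge1$, are therefore disjoint, exclude $0$, and satisfy $\min_if_i=f_j$ on the $j$th one.

Fix $\varepsilon$ so small that $\varepsilon(1+w)<\varepsilon_0$ and that, for every $j\ge1$, the function $\min_ig_i$ is strictly smaller at $1+\varepsilon z_j$ than at both points $1+\varepsilon(z_j\pm w)$. By (11), these finitely many inequalities pass to $G$ for large $N$. They also pass to $-\ln P(\mathbf d;\cdot)$ with probability tending to one. Each function then attains its minimum over each interval at an interior point. ∎

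**Example (Sharpness of the factor $2$ and failure of concavity).** Let $M/N\to\alpha\in(0,1)$ and fix $\zeta\in(0,1)$. Let $X$ have the prior
$$
(1-e^{-\sqrt N})\,\mathcal N(0,v\mathbf I)+e^{-\sqrt N}\delta_0,\qquad v=(2-\zeta)\varepsilon .
$$
At $t=1+\varepsilon$ with $\varepsilon$ small, (4) gives $k(1+v,t)<k(1+v,t+v)$. The posterior weight of the atom thus tends to one, so $\hat D(t)\to1+v$ and
$$
\frac{\hat\Phi(t)-1}{t-1}\to(2-\zeta)\alpha
$$
in probability. By Fatou's lemma, the corresponding ratio for $\Phi$ has at least this lower limit. The worst-case contraction factor of EM near the truth is therefore $2M/N$, twice the linearized bound.

At $t=1$ the posterior weight of the atom tends to zero. With probability tending to one, the two weights are thus equal at some $t\in(1,1+\varepsilon)$. There, the posterior means of $|Y-X|^2/M$ in the two components are, up to $o_p(1)$,
$$
1+v\qquad\text{and}\qquad t-\frac{t^2(t-1)}{(t+v)^2}=1+O(\varepsilon^2).
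$$
The posterior variance of the misfit is then at least a constant times $M^2$, and $c_*\to0$. Theorem 3.1 nevertheless applies to this prior.

### 3.2. Global analysis

The bound (7) grows like $\frac M2\ln t$, so it cannot exclude distant stationary points. We need a second bound that stays of order $M$ as $t\to\infty$. It comes from the positive definiteness of the Gaussian kernel and a Schur test. Positive definiteness plays a related role in entropic self-transport [6].

For $t>1$ and $\kappa\ge t$, put
$$
h(\kappa,t)=-\frac12\ln\Big(1-\frac{t-1}{4\kappa}\Big).
$$

**Lemma 3.3.** *Let $\mu,\nu$ be any two probability measures on $\mathbb R^M$, and let $Y\sim\nu_1$. For $\kappa\ge t>1$,*
$$
\Big\langle\sqrt{\mu_\kappa(Y)/\nu_t(Y)}\Big\rangle\le e^{Mh(\kappa,t)/2}. \tag{12}
$$

*Proof of Lemma 3.3.* Put $\delta=t-1$ and $f_x(y)=\gamma_\kappa(y-x)^{1/2}$. This function is a multiple of $\gamma_{2\kappa}(y-x)$ and has unit $L^2$ norm. Hence $f_x=\gamma_{\delta/2}*g_x$, where $g_x$ is the same multiple of $\gamma_{2\kappa-\delta/2}(\cdot-x)$. Since $\|\gamma_v\|_2^2=(4\pi v)^{-M/2}$,
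$$
\|g_x\|_2^2=\Big(\frac{2\kappa}{2\kappa-\delta/2}\Big)^{M/2}=e^{Mh(\kappa,t)} .
$$

Let $A_x=f_x/\sqrt{\mu_\kappa\nu_t}$, so that $\int A_x^2\,\mu(dx)=1/\nu_t$. By Tonelli's theorem, the left side of (12) equals
$$
\iint\nu_1A_xf_x\,dy\,\mu(dx)=\iint\big[\gamma_{\delta/2}*(\nu_1A_x)\big]g_x\,dy\,\mu(dx).
$$
By the Cauchy–Schwarz inequality, its square is at most $e^{Mh(\kappa,t)}$ times
$$
\iiint\gamma_\delta(y-y')\,\nu_1(y)\nu_1(y')A_x(y)A_x(y')\,dy\,dy'\,\mu(dx).
$$
Apply $A_x(y)A_x(y')\le\frac12[A_x(y)^2+A_x(y')^2]$ and integrate over $x$. By symmetry, the triple integral is at most
$$
\int\frac{\nu_1(y)\,(\gamma_\delta*\nu_1)(y)}{\nu_t(y)}\,dy=1 .\qquad∎
$$

By Jensen's inequality, (12) allows us to replace $k(1,t)$ in (7) by $h(\kappa,t)$. The two bounds cover complementary ranges. Write $\eta=(t-1)/t$. The appendix shows that there is an absolute constant $g_0>0$ such that, for $\kappa=t+\frac54(t-1)$,
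$$
\begin{aligned}
k(\kappa,t)-k(1,t)&\ge g_0\eta^2 &&(0<\eta\le0.298),\\
k(\kappa,t)-h(\kappa,t)&\ge g_0 &&(0.298\le\eta<1).
\end{aligned} \tag{13}
$$
It also shows that
$$
k(2t-1,t)>h(2t-1,t)\qquad(t\ge2). \tag{14}
$$

**Theorem 3.4 (Uniqueness of the stationary point for arbitrary priors).** *Let the design and the correctly specified prior be arbitrary.*

1. *If $M/N\le4/9$, then $t=1$ is the only stationary point of $G$ on $(0,\infty)$.*
2. *If $4/9<M/N\le1/2$, any other stationary point satisfies $(N-M)/M<t<2$.*

*Proof of Theorem 3.4.* Average (6), and bound its left side by $\min\{k(1,t),h(\kappa,t)\}$. By (13), $D(t)<t+\frac54(t-1)$ for every $t>1$. By (14), $D(t)<2t-1$ for $t\ge2$. Hence
$$
\frac{\Phi(t)-1}{t-1}<\frac{9M}{4N}\quad(t>1),\qquad
\frac{\Phi(t)-1}{t-1}<\frac{2M}N\quad(t\ge2).
$$
Both claims follow from these bounds, (8) and Theorem 3.1. ∎

### 3.3. Analysis of a single data set

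For an arbitrary prior, $N^{-1}\ln P(\mathbf d;t)$ need not concentrate around its mean, as mixtures with comparable weights show. The preceding results therefore do not transfer through a law of large numbers. Instead we use (6), which holds for each data set, together with one-sided tail bounds. We now assume only (2).

We need a standard estimate. For independent standard normals $Z_i$, coefficients $|b_i|\le b$ with $b>0$, and $0\le u\le1$,
$$
\operatorname{Prob}\Big[\sum_{i=1}^mb_i(Z_i^2-1)\ge mbu\Big]\le e^{-mu^2/8}. \tag{15}
$$
It follows from Chernoff's bound and $\ln\langle e^{\lambda(Z^2-1)}\rangle\le2\lambda^2$ for $|\lambda|\le1/4$.

**Lemma 3.5.** *Let $K>1$ and $T>1$. Assume one of the following:*

- *(a) $K=5/4$;*
- *(b) $\nu$ is Gaussian, possibly degenerate;*
- *(c) $K>T$.*

*There is $g>0$, depending only on $K$ and in case (c) on $T$, such that for $t\in[1/2,T]\setminus\{1\}$ and $\eta=|t-1|/t$,*
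$$
\operatorname{Prob}\Big[\frac{\hat D(t)-1}{t-1}\ge K+1\Big]\le3\exp(L-gM\eta^2). \tag{16}
$$

*Proof of Lemma 3.5.* Note that $\eta\le1$. Put $\kappa=t+K(t-1)$. The event in (16) says that $\hat D(t)$ reaches $\kappa$. It is null if $\kappa\le0$. Otherwise, by (6) and (2), it implies
$$
\Lambda:=\ln\frac{\mu_\kappa(Y)}{\nu_t(Y)}\ge Mk(\kappa,t)-L. \tag{17}
$$

*Step 1: comparison with the noise.* Suppose that $k(\kappa,t)-k(1,t)\ge g_1\eta^2$ for some $g_1\in(0,1]$. Write $\Lambda=Mk(1,t)+B_1+B_2+B_3$, where
$$
B_1=\ln\frac{\mu_\kappa(Y)}{\nu_1(Y)},\qquad
B_2=\ln\frac{\nu_1(Y)\gamma_t(W)}{\nu_t(Y)\gamma_1(W)},\qquad
B_3=\frac{1-t}{2t}\big(|W|^2-M\big).
$$
Clearly $\langle e^{B_1}\rangle=1$. Also $\langle e^{B_2}\rangle=1$, because the conditional mean of $\gamma_t(W)/\gamma_1(W)$ given $Y$ is $\nu_t(Y)/\nu_1(Y)$.

Inequality (17) forces either $\max(B_1,B_2)\ge g_1M\eta^2/4-L/2$ or $B_3\ge g_1M\eta^2/2$. By Markov's inequality and (15), its probability is at most
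$$
2e^{L/2-g_1M\eta^2/4}+e^{-g_1^2M\eta^2/8}.
$$

The supposition holds in three situations.

- For $t<1$, (4) gives the margin $(K^2-1)\eta^2/4$.
- In case (c) with $t>1$, we have $\kappa=t^2+(K-t)(t-1)$. The tangent to the convex function $k(\cdot,t)$ at $t^2$, together with (9), gives the margin $(K-T)\eta^2/2$.
- In case (a) with $t>1$ and $\eta\le0.298$, the margin is given by (13).

*Step 2: the rest of case (a).* For $t>1$ and $\eta\ge0.298$, (13) and (17) give $\Lambda\ge Mh(\kappa,t)+Mg_0-L$. By Lemma 3.3 and Markov's inequality, this has probability at most $e^{(L-Mg_0)/2}$.

*Step 3: case (b) with $t>1$.* Put $\delta=t-1$. After a translation and a rotation, $Y_i=\sqrt{w_i}\,Z_i$ with $w_i\ge1$. Let $w_i'=\max(w_i,\kappa)$, and let $p$ be the density of $\mathcal N(0,\operatorname{diag}(w_i'))$.

For every $x$, the average $\langle\gamma_\kappa(Y-x)/p(Y)\rangle$ factorizes over coordinates. A factor equals $1$ if $w_i\ge\kappa$, and equals $\exp[-x_i^2(\kappa-w_i)/(2\kappa^2)]\le1$ otherwise. Thus $B_1'=\ln[\mu_\kappa(Y)/p(Y)]$ satisfies $\langle e^{B_1'}\rangle\le1$, whatever $\mu$ is. Moreover,
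$$
\Lambda=B_1'+\sum_i\big[k(w_i,w_i+\delta)-k(w_i,w_i')\big]+\sum_ib_i(Z_i^2-1),
$$
where
$$
2b_i=\Big(1-\frac{w_i}{w_i'}\Big)-\frac\delta{w_i+\delta},\qquad|b_i|\le\frac{(K+1)\eta}2 .
$$

We claim that each square bracket is at most $\delta^2/(4\kappa^2)$. For $w_i\ge\kappa$ this is (4). For $w_i<\kappa$, put $y=w_i+\delta$ and $s=(y-\kappa)/y$. The bracket then equals
$$
\frac{\delta s}{2\kappa}-k(y,\kappa).
$$
This is nonpositive if $s\le0$. If $s>0$, (4) bounds it by $\delta s/(2\kappa)-s^2/4\le\delta^2/(4\kappa^2)$, which proves the claim.

By (4) and $\kappa\le(K+1)t$,
$$
k(\kappa,t)-\frac{\delta^2}{4\kappa^2}\ge\frac{(K^2-1)\delta^2}{4\kappa^2}\ge g_2\eta^2,\qquad g_2=\frac{K-1}{4(K+1)} .
$$
Hence (17) forces either $B_1'\ge g_2M\eta^2/2-L$ or $\sum_ib_i(Z_i^2-1)\ge g_2M\eta^2/2$. Markov's inequality and (15), with $u=g_2\eta/(K+1)$, complete the proof. ∎

Monotonicity of $\hat D$ makes this estimate uniform in $t$ without a logarithmic loss.

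**Theorem 3.6 (Localization of the stationary points for a single data set).** *Let $0<\alpha<1/2$, $q<1$ and $T>1$. Assume (2), $M\le\alpha N$, and one of the following:*

- *(a) $q>9\alpha/4$;*
- *(b) $q>2\alpha$ and $\nu$ is Gaussian;*
- *(c) $q>\alpha(1+T)$.*

*There are $c,C>0$, depending only on $\alpha$, $q$ and in case (c) on $T$, with the following property. Suppose that $x\ge1$ and $L+x+\ln(1+\ln T)\le cN$, and put*
$$
r=C\sqrt{(L+x)/N}.
$$
*Then, with probability at least $1-e^{-x}$,*
$$
\frac{\hat\Phi(t)-1}{t-1}\le q\qquad\text{for all }t\in(0,T]\text{ with }|t-1|\ge r. \tag{18}
$$
*In particular, every stationary point of $P(\mathbf d;t)$ in $(0,T]$ lies within $r$ of the true variance.*

*Proof of Theorem 3.6.* Adding zero columns to $\mathbf H$, we may assume $M=\lfloor\alpha N\rfloor$. We will fix $C$ first and then take $c$ small. Since $N\ge1/c$, we may assume $M\ge\alpha N/2$ and $r\le1/2$.

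Choose $K$ as in the corresponding case of Lemma 3.5, and choose $\varepsilon>0$, so that
$$
q':=\alpha(K+1)(1+\varepsilon)<q .
$$
Form a grid from the points $1\pm r(1+\varepsilon)^j$, $j\ge0$, that lie in $[1/2,T]$. Add the point $1/2$, and add $T$ if $T\ge1+r$.

Suppose that the event in (16) occurs at no grid point. Each $t\in[1/2,T]$ with $|t-1|\ge r$ has a grid point $t'$ on the same side of $1$ such that $|t-1|\le|t'-1|\le(1+\varepsilon)|t-1|$. Monotonicity of $\hat D$ gives
$$
\frac{\hat D(t)-1}{t-1}\le(K+1)(1+\varepsilon).
$$
This also holds for $t<1/2$, because $\hat D\ge0$. Now
$$
\hat\Phi(t)-1=\frac{|R|^2-(N-M)}N+\frac MN\big(\hat D(t)-1\big),
$$
so (18) holds if in addition $\big||R|^2-(N-M)\big|\le(q-q')r(N-M)$.

At each grid point, $\eta\ge\frac12\min(|t-1|,1)$. The number of grid points above $2$ is $O(1+\ln T)$. For $C\ge1$, summing (16) and applying (15) to $R$ bounds the failure probability by
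$$
C_1e^L\big[e^{-c_1Nr^2}+(1+\ln T)e^{-c_1N}\big],
$$
where $c_1,C_1$ depend only on the stated parameters. This is at most $e^{-x}$ for large $C$ and small $c$. The last assertion follows from (5). ∎

In cases (a) and (b), the cutoff $T$ can be doubly exponential in $N$. The theorem also controls the algorithm. If $T\ge1+r$, monotonicity of $\hat\Phi$ and (18) show that the EM iterates from any $t_0\in(0,T]$ satisfy
$$
|t_j-1|\le\max\{r,\;q^j|t_0-1|\}.
$$

Two applications explain the role of $L$.

*Gaussian mixtures.* Let $\mu=\sum_{j=1}^n\pi_j\nu^{(j)}$ be correctly specified, with arbitrary Gaussian components and $\ln n=o(N)$. Condition on the component $J$ that generated the data, and take $\nu=\nu^{(J)}$. Then $L=-\ln\pi_J\le\ln n+x$, except with probability at most $e^{-x}$. Case (b) shows that all stationary points below the cutoff converge to the truth whenever $M/N\le\alpha<1/2$. By Theorem 3.2, the global critical ratio for this class is exactly $1/2$.

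*Unknown prior hyperparameters.* Let $\nu=P(\mathbf a;\boldsymbol\beta_{\rm a0})$ belong to a Gibbsian family $\exp[-\boldsymbol\beta_{\rm a}^{\rm T}\mathbf V(\mathbf a)+F_{\rm a}(\boldsymbol\beta_{\rm a})]$ with a fixed number $n_{\rm a}$ of hyperparameters. Let $\mu$ be the average of this family over a hyperprior whose density is bounded below near $\boldsymbol\beta_{\rm a0}$. Suppose that the Hessian of $F_{\rm a}$ is $O(N)$ there, which means that the prior costs have at most extensive variances.

Apply Jensen's inequality to the uniform average over the ball of radius $N^{-1/2}$ about $\boldsymbol\beta_{\rm a0}$. The terms linear in $\boldsymbol\beta_{\rm a}-\boldsymbol\beta_{\rm a0}$ cancel, so this average is at least $e^{-O(1)}\nu$. Hence (2) holds with $L=\frac{n_{\rm a}}2\ln N+O(1)$. Case (b) thus covers proper Gaussian priors with any fixed number of quadratic penalties whose weights are integrated out.

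The global maximizer survives beyond one half. We record this with a standard Hellinger-affinity argument.

**Theorem 3.7 (Consistency of the MMLE below one).** *Assume (2) and $M\le\alpha N$ with $\alpha<1$. There are $c,C>0$, depending only on $\alpha$, such that the following holds for $x\ge1$ and $L+x\le cN$. With probability at least $1-e^{-x}$, every MMLE $\hat t$ satisfies*
$$
|\ln\hat t|\le C\sqrt{(L+x)/N}.
$$

*Proof of Theorem 3.7.* A maximizer exists almost surely, because (3) tends to zero at both ends of $(0,\infty)$. Put
$$
\ell(s)=\ln\frac{P(\mathbf d;e^s)}{\nu_1(Y)\gamma_1(R)},\qquad\omega(s)=\min(s^2,|s|),\qquad b=\frac{1-\alpha}{20}.
$$
By (2), $\ell(0)\ge-L$. The Hellinger affinity of $\mu_t$ and $\nu_1$ is at most one, and $\ln\cosh(s/2)\ge\omega(s)/10$. Therefore
$$
\langle e^{\ell(s)/2}\rangle\le[\cosh(s/2)]^{-(N-M)/2}\le e^{-bN\omega(s)} .
$$
Thus $\ell(s)\le-bN\omega(s)$, except with probability at most $e^{-bN\omega(s)/2}$.

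Let $s_0=r=C\sqrt{(L+x)/N}\le1$ and $s_{j+1}=s_j+\sqrt b\,\min(s_j,1)$. Then $\omega(s_j)\ge r^2(1+j\sqrt b)$. For large $C$, the preceding bound holds at all points $\pm s_j$ with probability at least $1-e^{-x}$.

As a function of $\beta=e^{-s}$, $\ell$ is a convex function plus $\frac N2\ln\beta$. On an $s$-interval of length $w\le1$, it therefore exceeds its larger endpoint value by at most $N(e^w-1)^2/16\le Nw^2/4$. Consequently, for large $C$,
$$
\ell(s)\le-\tfrac34bNr^2<-L\le\ell(0)\qquad\text{for all }|s|\ge r.\qquad∎
$$

The restriction $\alpha<1$ is necessary. For $M=N$, $\mathbf H=\mathbf I$ and $\mu=\frac12\delta_0+\frac12\mathcal N(0,\mathbf I)$, the data laws at $t=1$ and $t=2$ share the component $\frac12\mathcal N(0,2\mathbf I)$. No estimator is consistent at both values.

## 4. Essentials and generalization

The local analysis rests on two facts. The logarithm of the posterior partition function is convex in the natural parameter, and part of the data is unaffected by the model parameters. Neither fact requires Gaussian noise.

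### 4.1. An inequality for Gibbsian likelihoods

Consider the likelihoods of [10],
$$
P(\mathbf d\mid\mathbf a;\boldsymbol\beta)=\exp[-\boldsymbol\beta^{\rm T}\mathbf U(\mathbf d,\mathbf a)+F(\boldsymbol\beta)],\qquad\boldsymbol\beta\in(0,\infty)^n,\quad\mathbf U\ge0,
$$
with true value $\boldsymbol\beta_0$ and any correctly specified prior $\mu$. Let $R(\mathbf d)$ be a statistic whose conditional law does not depend on $\mathbf a$, for any $\boldsymbol\beta$. Let $G_{\rm c}(\boldsymbol\beta)$, $G(\boldsymbol\beta)$ and $G_R(\boldsymbol\beta)$ denote $\mathrm{KL}(\text{law at }\boldsymbol\beta_0\,\|\,\text{law at }\boldsymbol\beta)$ for $(\mathbf a,\mathbf d)$, $\mathbf d$ and $R$, respectively. The function $G_R$ does not depend on the prior, and neither does
$$
G_{\rm c}(\boldsymbol\beta)=F(\boldsymbol\beta_0)+(\boldsymbol\beta-\boldsymbol\beta_0)^{\rm T}\nabla F(\boldsymbol\beta_0)-F(\boldsymbol\beta).
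$$

**Theorem 4.1 (A prior-independent bound on the cross-entropy gradient).** *If $\boldsymbol\beta_0+2\mathbf z\in(0,\infty)^n$, then*
$$
\mathbf z^{\rm T}\nabla G(\boldsymbol\beta_0+\mathbf z)\ \ge\ \mathbf z^{\rm T}\nabla G_{\rm c}(\boldsymbol\beta_0+\mathbf z)-(G_{\rm c}-G_R)(\boldsymbol\beta_0+2\mathbf z). \tag{19}
$$

*Proof of Theorem 4.1.* Put $\Gamma=G_{\rm c}-G$. Data processing gives $0\le\Gamma\le G_{\rm c}-G_R$. Let $Z(\boldsymbol\beta)=\int e^{-\boldsymbol\beta^{\rm T}\mathbf U(\mathbf d,\mathbf a)}\mu(d\mathbf a)$. Then $\Gamma$ is an affine function plus $\langle\ln[Z(\boldsymbol\beta)/Z(\boldsymbol\beta_0)]\rangle$. An average of differentiable convex functions that is finite on an open set is convex and differentiable there. Hence
$$
\mathbf z^{\rm T}\nabla\Gamma(\boldsymbol\beta_0+\mathbf z)\le\Gamma(\boldsymbol\beta_0+2\mathbf z)-\Gamma(\boldsymbol\beta_0+\mathbf z)\le(G_{\rm c}-G_R)(\boldsymbol\beta_0+2\mathbf z),
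$$
which is (19). ∎

### 4.2. Non-Gaussian noise and several hyperparameters

Suppose that $d_i=f_i(\mathbf a)+\xi_i$, where the $\xi_i$ are i.i.d. from a Gibbsian family with positive definite Fisher information $\mathcal I$ at $\boldsymbol\beta_0$. Let $M$ of the functions $f_i$ be arbitrary, possibly nonlinear. Let the other $N-M$ be known constants, as for calibration measurements, and take $R$ to consist of those data. In this subsection $M$ counts the data affected by $\mathbf a$.

Then $G_{\rm c}$ and $G_R$ are $N$ and $N-M$ times the divergence of one noise variable. Taylor expansion of (19) gives
$$
\mathbf z^{\rm T}\nabla G(\boldsymbol\beta_0+\mathbf z)\ge(N-2M)\,\mathbf z^{\rm T}\mathcal I\,\mathbf z-CN|\mathbf z|^3
$$
for small $\mathbf z$. The constant $C$ and the range of validity depend only on the noise family and $\boldsymbol\beta_0$. If $M/N\le\alpha<1/2$, there is consequently a ball in which $\boldsymbol\beta_0$ is the only stationary point of $G$. Its radius does not depend on $N$, the prior or the forward model.

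## 5. Discussion and conclusions

Over arbitrary priors, the noise-variance inference has three regimes.

| Number ratio | Global maximizer | Other stationary points |
|---|---|---|
| Below $1/2$ | Root-$N$ consistent | Excluded from a fixed neighborhood, apart from an $O_p(N^{-1/2})$ window |
| Between $1/2$ and $1$ | Root-$N$ consistent | Arbitrarily many local maxima can occur arbitrarily near the truth |
| At least $1$ | No estimator is consistent for every prior | No guarantee |

The value $1/2$ expresses a balance. The $N-M$ pure-noise directions pull the estimate toward the truth. After a first-order transition of the posterior, each of the other $M$ directions can push it away. To leading order, (6) and (7) limit the push of one direction to the pull of one pure-noise direction, and Gaussian mixtures approach this limit. The posterior variance may be of order $M^2$ at the transition, so the concavity criterion of [10] cannot detect the balance.

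Some link between the fitted prior and the truth, such as (2), is needed. Finocchio and Schmidt-Hieber [7] study the same reduced model with fixed means, a fraction of which are known. They show that the marginal posterior of the variance is inconsistent under i.i.d. priors. Our results concern the setting of [10], in which the model parameters are drawn from a prior.

One case is unresolved. For arbitrary priors with $4/9<M/N\le1/2$, we have not excluded stationary points of the cross entropy in $(N-M)/M<t<2$. The bound (7) is sharp to second order, but its third-order term has the unfavorable sign for $t>1$. Step 3 of Lemma 3.5 recovers that loss when the true prior is Gaussian. We conjecture that $D(t)\le2t-1$ for every correctly specified prior and every $t>1$. This would make $1/2$ the global critical ratio without any restriction on the prior.

## Appendix. Derivation of inequalities (13) and (14)

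Put $\psi(y)=y-1-\ln y$. For $\kappa=t+\frac54(t-1)$, twice the two differences in (13) are
$$
F_1(\eta)=\psi\Big(1+\frac{5\eta}4\Big)-\psi(1-\eta),\qquad
F_2(\eta)=\psi\Big(1+\frac{5\eta}4\Big)-\ln\frac{4+5\eta}{4+4\eta}.
$$
Their derivatives are
$$
F_1'(\eta)=\frac{9\eta(1-5\eta)}{4(4+5\eta)(1-\eta)},\qquad
F_2'(\eta)=\frac1{4+5\eta}\Big(\frac{25\eta}4-\frac1{1+\eta}\Big).
$$
At $\eta=0.298$,
$$
\psi(1.3725)>0.05586,\qquad\psi(0.702)<0.05583,\qquad\ln\frac{5.49}{5.192}<0.05582 .
$$
Thus $F_1$ and $F_2$ are both positive there.

The function $F_1$ vanishes at $0$, increases up to $1/5$ and then decreases, so it is positive on $(0,0.298]$. Also $F_1(\eta)/\eta^2\to9/32$ as $\eta\to0$. By continuity, $F_1(\eta)/\eta^2$ is bounded below by a positive constant on this interval. The function $F_2$ increases on $[0.298,1)$. This proves (13).

For $\kappa=2t-1$, twice the difference in (14) is
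$$
F_3(\eta)=\psi(1+\eta)-\ln\frac{4+4\eta}{4+3\eta},
$$
and $t\ge2$ means $\eta\ge1/2$. On this range,
$$
F_3'(\eta)=\frac1{1+\eta}\Big(\eta-\frac1{4+3\eta}\Big)>0 .
$$
Finally, $F_3(1/2)=\frac12-\ln\frac{18}{11}>0.007$. This proves (14).
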